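# A Wilks phenomenon for smooth null hypotheses against arbitrary alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In singular models, the null limits of the likelihood ratio and of Bayes factors generally depend on the singularity and on nuisance parameters. For independent and identically distributed data, we construct a statistic whose null limit does not depend on the alternative model. It passes standardized predictive likelihood ratios through a scalar recursion that imitates a squared Bessel process. We assume that the null distribution can be estimated fast enough in Hellinger distance, for which polynomial prior mass suffices. The statistic is then asymptotically chi-squared at every smooth point of the null model, whatever the alternative, and the test keeps its asymptotic level at the other null points. The error bounds are uniform in the degrees of freedom. In regular models, with efficient weight functions, the statistic is asymptotically equivalent to the likelihood ratio statistic. At smooth null points of singular models, with weight functions of root-$n$ risk, its local power falls short of the Neyman–Pearson envelope by an amount that vanishes uniformly as the level tends to zero. As an application, we obtain a chi-squared test for the order of a normal mixture in any dimension, with unrestricted means and covariances.

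*Key words:* Bayes factor, Bessel process, mixture model, power posterior, singular model.

## 1 Introduction

The theorem of Wilks (1938) allows one table of critical values to serve all regular models. It fails when identifiability is lost. The likelihood ratio test (LRT) statistic may then diverge (Hartigan, 1985), or converge to a law that depends on the local geometry of the model (Liu and Shao, 2003; Drton, 2009). The theorem also fails when the dimension grows too fast (Portnoy, 1988; Chardon et al., 2026). Bayes factors have model-dependent limits as well (Watanabe, 2009; Kariya and Watanabe, 2018).

Wang and Xu (2020) proposed to recover the Wilks phenomenon by integrating the likelihood against a power posterior. Their generalized fractional Bayes factor has the local power of the LRT in regular models, and it remains chi-squared in three particular mixture problems. Its degrees of freedom have to be found case by case. They suggest that the nominal dimension difference $p-p_0$ is always a safe substitute, but this is not so. By their Proposition 5, with powers $4/5$ and $1/5$, the substitute gives limiting size $0.13$ at nominal level $0.1$. The question behind their work remains. Is there a statistic, built from integrated likelihoods, which agrees with the LRT in regular models and keeps both the $\chi^2(p-p_0)$ limit and its power at the $n^{-1/2}$ scale when the alternative is singular?

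Existing general methods give parts of an answer. Universal inference (Wasserman et al., 2020) is always valid but is conservative in regular models. It never rejects when the null likelihood is unbounded, a defect addressed by Pull and Ramdas (2026). Split statistics can be normalized to have normal limits (Kim and Ramdas, 2024; Shi and Drton, 2024; Takatsu, 2025), at the cost of the training sample. Tuvaandorj (2026) shows that the bootstrap can fail even at a smooth null point, and repairs it by conditional simulation. For univariate normal mixtures the EM test is chi-squared (Chen et al., 2012), while its multivariate version is calibrated by the bootstrap (Kasahara and Shimotsu, 2019).

In this paper we answer the question positively at smooth points of the null model. We construct one statistic $T_n$, for any prescribed degrees of freedom $q$, and prove the following.

1. If the null distribution is estimated well enough, then $T_n\rightsquigarrow\chi^2(q)$ at every smooth null point, and the $\chi^2(q)$ critical value is asymptotically valid at the other null points. Nothing is assumed about the alternative, and $q$ may grow arbitrarily with $n$ (Theorem 2).
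2. If the alternative model is also regular, the weight functions are efficient and $q=p-p_0$, then $T_n$ equals the efficient score statistic up to $o_P(1)$. It therefore equals the LRT statistic up to $o_P(1)$ under the usual conditions (Theorem 3).
3. At a smooth null point, if the weight functions have root-$n$ risk, the local power is within $o(1)$ of the Neyman–Pearson envelope as the level tends to zero. This holds uniformly over directions and signal strengths, however singular the alternative is (Theorem 4).
4. For an arbitrary null model, with polynomial prior mass and logarithmic tuning, alternatives at Hellinger distance $n^{-1/2}$ times a power of $\log n$ are detected (Theorem 5).

The point is that these properties hold together. A score test along $q$ fixed directions is chi-squared, but it is blind to the remaining directions of a singular model.

Several ingredients are classical. Evaluating each observation with a rule learned from its predecessors is the prequential principle of Dawid (1984). Standardizing the resulting increments to obtain a normal limit appears in Seillier-Moiseiwitsch and Dawid (1993) and Luedtke and van der Laan (2016). Our treatment of nuisance parameters is a derivative-free form of the orthogonalization of Neyman (1959). The probabilistic background is the Bessel equation (Revuz and Yor, 1999, Chapter XI) and the dimension reduction of martingales (Kallenberg and Sztencel, 1991). What appears to be new is the use of the Bessel equation to accumulate the increments. It recovers the whole $q$-dimensional score statistic from one number per observation, and it keeps the same law when no such statistic exists.

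Section 2 studies the recursion. Section 3 defines the test and gives its size and power. Section 4 treats examples, and Section 5 concludes. The proofs are in the Appendices.

## 2 Wilks phenomenon of a scalar recursion

Fix an integer $q\ge1$. Given real random variables $z_1,\dots,z_n$, define
$$V_0=0,\qquad V_i=\big(\sqrt{V_{i-1}}+z_i\big)^2+q-1,\qquad T_n=V_n/n. \tag{1}$$

To see why a chi-squared law should appear, imagine a walk in $\mathbb R^q$. At step $i$ it moves by $z_i$ in the radial direction and by $\sqrt{q-1}$ in a uniformly chosen perpendicular direction. Its squared norm is exactly $V_i$. If $z_i$ has conditional mean 0 and variance 1, the walk is a martingale with identity conditional covariance, whatever the origin of the $z_i$.

We need a version that tolerates errors in these moments. Let $z_i$ be adapted to a filtration $\mathscr F_i$, write $E_{i-1}$ for expectation given $\mathscr F_{i-1}$, and put $d_i=E_{i-1}z_i$ and $v_i=E_{i-1}z_i^2$. For $\epsilon>0$ let
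$$A^+=\Big\{n^{-1/2}\sum_{i=1}^n d_i^+\le\epsilon,\quad n^{-1}\sum_{i=1}^n|v_i-1|\le\epsilon\Big\},$$
and let $A$ be the same event with $|d_i|$ in place of $d_i^+=\max(d_i,0)$.

**Theorem 1.** *Suppose $\epsilon\ge n^{-1/2}$ and $|z_i|\le\epsilon\sqrt n$ for all $i$. There is an absolute constant $C$ such that, for every $q\ge1$ and every $x$,*
$$\Pr(T_n>x)-\Pr(\chi^2(q)>x)\le C\epsilon^{1/7}+1-\Pr(A^+),$$
$$\big|\Pr(T_n>x)-\Pr(\chi^2(q)>x)\big|\le C\epsilon^{1/7}+1-\Pr(A).$$

The next result shows that the recursion loses nothing when a $q$-dimensional score exists. Let $s_1,s_2,\dots$ be iid vectors in $\mathbb R^q$ with mean zero and identity covariance, where $s_i$ is $\mathscr F_i$-measurable and independent of $\mathscr F_{i-1}$. Put $S_i=\sum_{j\le i}s_j$ and $u_i=S_i/|S_i|$, taking a fixed unit vector when $S_i=0$.

**Proposition 1.** *Let $q$ be fixed. Suppose that for each $n$ the conditions of Theorem 1 hold, with $\epsilon\to0$ and $\Pr(A)\to1$, and that*
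$$n^{-1}\sum_{i=1}^nE_{i-1}(z_i-u_{i-1}^\top s_i)^2=o_P(1). \tag{2}$$
*Then $T_n=|S_n|^2/n+o_P(1)$.*

## 3 Prequential integrated likelihood ratio test

Let $X_1,\dots,X_n$ be iid. All distributions have densities with respect to a $\sigma$-finite measure $\mu$. We write $\sqrt P$ for the square root of the density of $P$, and $Pg$ for $\int g\,\mathrm dP$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$, and $h(P,Q)=\|\sqrt P-\sqrt Q\|$ is the Hellinger distance. We test
$$H:P\in\mathcal P_0\qquad\text{vs.}\qquad K:P\in\{P_\theta:\theta\in\Theta\}\setminus\mathcal P_0,$$
where $\Theta$ is any measurable space.

The test uses two objects computed from $X_1,\dots,X_{i-1}$. One is a null estimate $\hat P_i\in\mathcal P_0$. The other is a weight function $w_i$, that is, a probability measure on $\Theta$, such as a power posterior or a point mass at an estimate. Define
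$$M_i=\int P_\theta\,w_i(\mathrm d\theta),\qquad \rho_i^2(P)=\int h^2(P_\theta,P)\,w_i(\mathrm d\theta),\qquad H_n(P)=\sum_{i=1}^nh^2(\hat P_i,P).$$
By convexity, $h(M_i,P)\le\rho_i(P)$.

Choose $\gamma=\gamma_n\in[n^{-1/2},1]$. Let $\mathcal G_i$ be the convex set of functions $g$ such that
$$\hat P_ig=0,\qquad \hat P_ig^2\le1,\qquad M_ig^2\le2,\qquad\|g\|_\infty\le\gamma\sqrt n, \tag{3}$$
$$\sqrt n\,Pg\le\gamma\{1+nh^2(P,\hat P_i)\}\quad\text{for all }P\in\mathcal P_0. \tag{4}$$
It contains the zero function. Let $g_i$ maximize $M_ig$ over $\mathcal G_i$ to within $1/n$. All such selections are taken to be measurable. With independent random signs $\zeta_i$, put
$$z_i=g_i(X_i)+(1-\hat P_ig_i^2)^{1/2}\zeta_i .$$
We compute $T_n$ from (1) and reject when $T_n>\chi^2_\alpha(q)$, the upper $\alpha$ quantile of $\chi^2(q)$.

*Remark 1.* Suppose $\mathcal P_0=\{P_0\}$, $M_i\ll P_0$, and the last two constraints in (3) are inactive. Then the exact maximizer is the predictive likelihood ratio $\mathrm dM_i/\mathrm dP_0$, standardized under $P_0$, and no random sign is used. When $w_i$ is the posterior, this ratio is the factor by which $X_i$ updates the Bayes factor. Constraint (4) says that misestimating the null can raise the mean of $g$ only at second order, up to a small tolerance.

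By a smooth point of the null model we mean one satisfying the following assumption.

**Assumption 1.** *There is a family $Q_\nu\in\mathcal P_0$, indexed by a neighborhood of $0\in\mathbb R^{p_0}$, with $Q_0=P_0$. The map $\nu\mapsto b_\nu=\sqrt{Q_\nu}\in L_2(\mu)$ is twice continuously differentiable, and its derivative $\dot b_0$ at $0$ is injective. For every $r>0$, the set $\{Q_\nu:|\nu|\le r\}$ contains a Hellinger neighborhood of $P_0$ in $\mathcal P_0$.*

The case $p_0=0$ is allowed. We write $\mathcal T$ for the span of $b_0$ and the components of $\dot b_0$, and $y^\perp$ for the projection of $y\in L_2(\mu)$ on the orthogonal complement of $\mathcal T$.

**Theorem 2.** *Let the alternative model, the weight functions and $q$ be arbitrary. Let $P_0\in\mathcal P_0$ and $K\ge0$.*

*(a) With an absolute constant $C$, for all $x$,*
$$P_0^n(T_n>x)-\Pr(\chi^2(q)>x)\le C\{\gamma(1+K)\}^{1/7}+P_0^n(H_n(P_0)>K).$$

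*(b) If Assumption 1 holds, the absolute value of the left side obeys the same bound, with $C$ depending only on $\mathcal P_0$ and $P_0$.*

Here and below, probabilities include the random signs. The bounds tend to zero, for a suitable $K=K_n$, under the following assumption.

**Assumption 2.** *$\gamma\sqrt n\to\infty$, and $\gamma\{1+H_n(P_0)\}\to0$ in $P_0^n$-probability.*

Such a $\gamma$ exists whenever $EH_n(P_0)=o(\sqrt n)$. Thus part (a) also covers nonparametric null models that can be estimated with squared Hellinger risk $o(n^{-1/2})$.

We turn to power, starting with regular models.

**Assumption 3.** *$\Theta$ is an open subset of $\mathbb R^p$ with $p>p_0$, and $P_0=P_{\theta_0}$. The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular information $I$. The components of $\dot b_0$ lie in the span of those of $\dot\ell b_0$. Under $P_0$, with $\Delta_n=n^{-1/2}\sum_{i\le n}I^{-1}\dot\ell(X_i)$,*
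$$n\rho^2_{n+1}(P_0)=O_P(1),\qquad\Big\|2\sqrt n\int(\sqrt{P_\theta}-b_0)\,w_{n+1}(\mathrm d\theta)-\Delta_n^\top\dot\ell\,b_0\Big\|=o_P(1). \tag{5}$$

We call weight functions satisfying (5) efficient. Let $s$ be the standardized efficient score. That is, the $p-p_0$ components of $sb_0$ form an orthonormal basis of the orthogonal complement of $\dot b_0$ in the span of $\dot\ell b_0$.

**Theorem 3.** *Suppose Assumptions 1, 2 and 3 hold and $q=p-p_0$. Then, under $P_0^n$ and under every contiguous sequence,*
$$T_n=\Big|n^{-1/2}\sum_{i=1}^ns(X_i)\Big|^2+o_P(1).$$

The right side is also the expansion of the LRT statistic under the usual conditions (van der Vaart, 1998, Chapter 16). In regular models, therefore, the order of the data and the random signs have no first-order effect.

The next theorem assumes no smoothness or identifiability of the alternative. Consider any distributions $P_n$ such that
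$$\eta_n:=2\sqrt n\,(\sqrt{P_n}-b_0)\to\eta\ \text{ in }L_2(\mu),\qquad\eta=0\text{ on }\{b_0=0\},\qquad\delta:=\|\eta^\perp\|>0. \tag{6}$$
Apply the Neyman–Pearson lemma to $P_n$ and the closest sequence $Q_{u/\sqrt n}$. It shows that a test with asymptotic level $\alpha$ along all such null sequences has limiting power at most $\Phi(\delta-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. This envelope applies even to tests that know $\eta$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $q$ is fixed, and $P_n$ satisfies (6). Suppose $4E_{P_n}\rho_i^2(P_n)\le D$ $/\,i$ for all $i\le n$. Put*
$$c_\alpha=\sqrt{\chi^2_\alpha(q)},\qquad \ell(\delta)=\frac{2D}{\delta}\Big(1+\log^+\frac{\delta^2}{D}\Big).$$
*Then*
$$\liminf_{n\to\infty}P_n^n\big(T_n>\chi^2_\alpha(q)\big)\ge\Phi(\delta-c_\alpha)-2\sqrt{\ell(\delta)}.$$
*Moreover, the left side is at least $\Phi(\delta-z_\alpha)-G(\alpha)$, where $G$ depends only on $q$ and $D$, and $G(\alpha)\to0$ as $\alpha\to0$.*

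Near singular points of the null model we prove a weaker statement.

**Theorem 5.** *Let $\mathcal P_0$, the estimates $\hat P_i\in\mathcal P_0$ and the distributions $P_n$ be arbitrary, and let $q$ be fixed. Put $h_n=\inf_{P\in\mathcal P_0}h(P_n,P)$. Suppose $\sum_{i\le n}\rho_i^2(P_n)=O_P(K_n)$ under $P_n^n$, where $K_n\ge1$ and $\gamma K_n=O(1)$. If $\gamma\sqrt n\,h_n/\sqrt{K_n}\to\infty$, then $T_n\to\infty$ in $P_n^n$-probability.*

It remains to supply $w_i$ and $\hat P_i$. Following Wang and Xu (2020), fix $t\in(0,1)$ and a proper prior $\Pi$, and use the power posterior
$$w_{n+1}(\mathrm d\theta)\propto\prod_{i=1}^np(X_i|\theta)^t\,\Pi(\mathrm d\theta).$$
We set $w_{n+1}=\Pi$ if the normalizing constant is zero or infinite. Let $B(P,r)=\{\theta:h(P_\theta,P)\le r\}$. The next proposition adapts known arguments (Birgé, 2015; Bhattacharya et al., 2019; Wang and Xu, 2020).

**Proposition 2.** *Let the data come from $P$, and let $D_0\ge1$.*

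*(a) If $\Pi(B(P,r))\ge(r/2)^{D_0}$ for $0<r\le1$, then $E\rho^2_{n+1}(P)\le CD_0\log(2n)/n$, where $C$ depends only on $t$.*

*(b) Suppose $\Pi$ is doubling at $P$, meaning that $\Pi(B(P,2r))\le2^{D_0}\Pi(B(P,r))$ for all $r>0$. Then $E\rho_{n+1}^2(P)\le C/n$, where $C$ depends only on $t$ and $D_0$.*

*(c) Suppose $P=P_{\theta_0}$, and the model is differentiable in quadratic mean at $\theta_0$ with nonsingular information. Suppose $\inf_{|\theta-\theta_0|\ge r}h(P_\theta,P)>0$ for every $r>0$, and $\Pi$ has a density that is continuous and positive at $\theta_0$. Then (5) holds.*

For the null estimate, take a prior on $\mathcal P_0$ and form its power posterior. Let $\rho_{0,i}$ be the analogue of $\rho_i$, and let $\hat P_i$ minimize $\rho^2_{0,i}$ over $\mathcal P_0$ to within $i^{-2}$. The triangle inequality gives $h^2(\hat P_i,P)\le4\rho_{0,i}^2(P)+2i^{-2}$ for every $P\in\mathcal P_0$. If the null prior satisfies the mass condition in (a) at $P_0$, it follows that $EH_n(P_0)\le CD_0\log^2(2n)$. By Markov's inequality, the bound in Theorem 2 can then be taken to be
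$$C\{\gamma D_0\log^2(2n)\}^{1/8}. \tag{7}$$
Assumption 2 holds as soon as
$$\gamma\sqrt n\to\infty,\qquad\gamma\log^2n\to0. \tag{8}$$

## 4 Examples

Throughout this section we use the power posteriors just described, with $\gamma$ satisfying (8).

### 4.1 Normal mixture model

Let $\mathcal M_k$ be the set of mixtures of at most $k$ normal distributions on $\mathbb R^m$, with arbitrary means and positive definite covariances. We test $\mathcal P_0=\mathcal M_k$ against $\mathcal M_{k'}$, where $k'>k$. Under each hypothesis, give the weights a Dirichlet prior, and give the means and covariances an independent prior with a continuous positive density. The alternative likelihood is unbounded, and so is the null likelihood when $k\ge2$.

**Proposition 3.** *For every $m$, $k<k'$ and $q$, the following assertions hold.*

*(a) At every null mixture with exactly $k$ distinct components of positive weight, $T_n\rightsquigarrow\chi^2(q)$.*

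*(b) The asymptotic size is at most $\alpha$, uniformly over compact sets of null parameters. These sets may contain zero weights and coinciding components.*

*(c) The power tends to one along any $P_n\in\mathcal M_{k'}$ with parameters in a compact set and $\gamma\sqrt n\,h_n/\log n\to\infty$.*

With $\gamma=(\log n)^{-3}$ for large $n$, part (c) covers all $h_n\gg n^{-1/2}\log^4n$.

### 4.2 Compact singular models

Theorem 4 needs weight functions with root-$n$ risk. By Proposition 2(b), a doubling prior supplies them. Such priors exist for a large class of singular models.

**Proposition 4.** *Let $\Theta$ be a compact subset of a Euclidean space, and suppose one of the following holds.*

*(a) The map $\theta\mapsto\sqrt{P_\theta}$ extends to a real analytic $L_2(\mu)$-valued map on a neighborhood of $\Theta$.*

*(b) $P_\theta$ is a mixture of $k'$ normal distributions with identity covariance, and $\theta$ consists of the weights and means.*

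*Then there is a prior that is doubling at every $P_\theta$ with a common $D_0$. With this prior, Theorem 4 applies, with a single $D$, at every null point satisfying Assumptions 1 and 2 and to every sequence (6) in the model.*

Case (a) includes factor analysis with nonsingular covariances. It also includes the binomial mixture of Wang and Xu (2020), with success probability bounded away from 0 and 1.

Case (b) includes their problem of testing $\mathcal N(0,1)$ against $(1-\omega)\mathcal N(0,1)+\omega\mathcal N(\xi,1)$, with $\xi$ bounded. Their power result requires $\omega\ge n^{-c}$ for some $c<1/4$. Theorem 4 also covers $\omega=a/\sqrt n$ with $\xi$ fixed, at the full signal strength $\delta^2=a^2(e^{\xi^2}-1)$.

## 5 Conclusion

A chi-squared null limit can be obtained from smoothness and estimability of the null model alone. With suitable weight functions it costs no first-order power in regular models, and a vanishing amount of power at small levels in singular ones.

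The results have limits. At singular points of the null model we prove validity rather than exactness, and our detection rate loses logarithmic factors. In singular models the statistic may depend on the order of the data and on the random signs, and at a fixed level a test calibrated by simulation may be more powerful. The priors in Proposition 4 come from an existence theorem. We have not optimized the exponent $1/7$, and we have not studied finite-sample behavior or the numerical solution of the convex program defining $g_i$.

# Appendices

## Appendix A Preliminary results

For bounded $g$ and any distributions $P,Q$,
$$Qg-Pg=2\langle g\sqrt P,\sqrt Q-\sqrt P\rangle+\int g(\sqrt Q-\sqrt P)^2\,\mathrm d\mu. \tag{9}$$
Hence $|Qg-Pg|\le2(Pg^2)^{1/2}h(P,Q)+\|g\|_\infty h^2(P,Q)$. Apply this to $g^2$, where $g\in\mathcal G_i$. Since $\hat P_ig^4\le\gamma^2n$, every distribution $P$ satisfies
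$$|Pg^2-\hat P_ig^2|\le2\gamma\{1+nh^2(P,\hat P_i)\}. \tag{10}$$
Put $\kappa_i=\gamma\{1+nh^2(P_0,\hat P_i)\}$, so that $n^{-1}\sum_i\kappa_i=\gamma\{1+H_n(P_0)\}$. By (10), $P_0g^2\le1+2\kappa_i$ on $\mathcal G_i$.

Under Assumption 1, fix $r_0>0$ such that, for $|\nu|,|\nu'|\le2r_0$,
$$\|b_\nu-b_{\nu'}\|\asymp|\nu-\nu'|,\qquad\|b_\nu-b_{\nu'}-\dot b_{\nu'}(\nu-\nu')\|\le C|\nu-\nu'|^2. \tag{11}$$
Fix $h_0>0$ such that every null distribution within distance $h_0$ of $P_0$ is some $Q_\nu$ with $|\nu|\le r_0$.

**Lemma 1.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $\mathcal P_0$ and $P_0$, such that for all $g\in\mathcal G_i$ and $y\in\mathcal T$,*
$$\sqrt n\,|P_0g|\le C\kappa_i,\qquad|\langle gb_0,y\rangle|\le C\kappa_i\|y\|.$$

*Proof.* Write $h=h(\hat P_i,P_0)$. If $h>h_0$, then $\sqrt n|P_0g|\le\gamma n\le\kappa_i/h_0^2$. Otherwise $\hat P_i=Q_{\hat\nu}$ with $|\hat\nu|\le r_0$. By (9), (11) and $\gamma\sqrt n\ge1$,
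$$P_0g+Q_{2\hat\nu}g=2\langle gb_{\hat\nu},b_0+b_{2\hat\nu}-2b_{\hat\nu}\rangle+O(\gamma\sqrt nh^2)=O(\gamma\sqrt nh^2).$$
By (4), each term on the left is at most $C\kappa_i/\sqrt n$. Each is therefore also at least $-C\kappa_i/\sqrt n$, which proves the first bound.

Next take $\nu=r_0u/\sqrt n$ with $|u|=1$. By (4), $\sqrt nQ_\nu g\le C\kappa_i$. By (9) and (11),
$$\sqrt n(Q_\nu g-P_0g)=2r_0\langle gb_0,\dot b_0u\rangle+O(\gamma).$$
So $\langle gb_0,\dot b_0u\rangle\le C\kappa_i$ for both signs of $u$. Together with $\langle gb_0,b_0\rangle=P_0g$, this proves the second bound. □

The next lemma says that $g_i$ points in the direction suggested by the weight function. Define
$$y_i=2\sqrt n\int(\sqrt{P_\theta}-b_0)\,w_i(\mathrm d\theta).$$

**Lemma 2.** *Suppose Assumption 1 holds and $\gamma\sqrt n\to\infty$. Let $i=i_n$ be a possibly random index with $\kappa_i=o_P(1)$ and $n\rho_i^2(P_0)=O_P(1)$. Write $y_i^\perp=\delta e+r$, where $\delta>0$ and $\delta+1/\delta=O_P(1)$. Suppose $e$ lies in a fixed compact set of unit vectors that are orthogonal to $\mathcal T$ and vanish on $\{b_0=0\}$. Then*
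$$1-\langle g_ib_0,e\rangle\le2\|r\|^2/\delta^2+o_P(1).$$

*Proof.* It suffices to treat deterministic sequences. Passing to a subsequence, we may assume $e\to e_\infty$. The hypotheses imply $\gamma\to0$, $h(\hat P_i,P_0)\to0$ and $\|y_i\|=O(1)$. Integrating (9) against $w_i$ and using Lemma 1, we obtain, uniformly over $f\in\mathcal G_i$,
$$\sqrt nM_if=\sqrt nP_0f+\langle fb_0,y_i\rangle+O(\gamma n\rho_i^2(P_0))=\langle fb_0,y_i^\perp\rangle+o(1). \tag{12}$$

We claim that $\inf_{f\in\mathcal G_i}\|fb_0-e_\infty\|\to0$. Let $\beta_0(\nu),\dots,\beta_{p_0}(\nu)$ be $b_\nu$ and the components of $\dot b_\nu$. At $\nu=0$ they are linearly independent. They also vanish on $\{b_0=0\}$, since $b_\nu\ge0$ for both signs of $\nu$. Choose bounded functions $\phi_j$ with $\phi_jb_0$ so close to $\beta_j(0)$ that the matrix $\langle\phi_jb_\nu,\beta_l(\nu)\rangle$ is invertible near $\nu=0$.

For small $a>0$, choose a bounded $\psi$ with $\|\psi b_0-e_\infty\|\le a$. Determine $c(\nu)$ so that $\psi_\nu=\psi-\sum_jc_j(\nu)\phi_j$ satisfies $\psi_\nu b_\nu\perp\beta_l(\nu)$ for all $l$. Then $c$ is continuous and $|c(0)|\le Ca$, with $C$ independent of $a$.

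For large $n$ we have $\hat P_i=Q_{\hat\nu}$ with $\hat\nu\to0$. Put $f=\psi_{\hat\nu}/\|\psi_{\hat\nu}b_{\hat\nu}\|$. Then
$$\|f\|_\infty=O(1),\quad\hat P_if=0,\quad\hat P_if^2=1,\quad M_if^2\to1,\quad\limsup\|fb_0-e_\infty\|\le Ca.$$
Moreover $|Pf|\le C'h^2(P,\hat P_i)$ for all $P\in\mathcal P_0$, with $C'$ independent of $n$. When $h(P,P_0)\le h_0$, this follows from (9), (11) and the orthogonality. Otherwise it follows from the boundedness of $f$. Since $\gamma\sqrt n\to\infty$, we have $f\in\mathcal G_i$ eventually. This proves the claim.

By (12), the claim and the near-optimality of $g_i$, we get $\langle g_ib_0-e,\delta e+r\rangle\ge-o(1)$. Put $\Gamma=1-\langle g_ib_0,e\rangle$. Since $\|g_ib_0\|^2\le1+o(1)$, we have $\|g_ib_0-e\|^2\le2\Gamma+o(1)$. Hence
$$\delta\Gamma\le\|r\|\,\|g_ib_0-e\|+o(1)\le\|r\|^2/\delta+\delta\Gamma/2+o(1),$$
and the conclusion follows. □

**Lemma 3.** *Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Suppose $n^{-1}\sum_i\kappa_i=o_P(1)$. Then $\kappa_\iota=o_P(1)$. If also $0\le\Gamma_i\le C(1+\kappa_i)$ and $\Gamma_\iota=o_P(1)$, then $n^{-1}\sum_i\Gamma_i=o_P(1)$.*

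*Proof.* The first assertion is Markov's inequality given the data. For the second, use $\Gamma_i\le\min(\Gamma_i,C)+C\kappa_i$ and $E\min(\Gamma_\iota,C)\to0$. □

## Appendix B Proofs in Section 2

*Proof of Theorem 1.* We may assume $\epsilon\le1$. The partial sums defining $A^+$ are predictable. From the first index at which one of them exceeds its bound, replace $z_i$ by independent random signs. This changes nothing on $A^+$, and the new sequence satisfies the bounds surely. We may thus assume $\Pr(A^+)=1$, so that $\sum_iv_i\le2n$. For the second inequality we do the same with $A$.

*A moment bound.* Put $V^*=\max_{i\le n}V_i$ and
$$\xi_i=V_i-V_{i-1}-q=2\sqrt{V_{i-1}}z_i+z_i^2-1.$$
Then $E_{i-1}\xi_i=2\sqrt{V_{i-1}}d_i+v_i-1$, and the conditional variance of $\xi_i$ is at most $(8V_{i-1}+2n)v_i$. Let $N^*$ be the maximal absolute value of the martingale $\sum_{i\le k}(\xi_i-E_{i-1}\xi_i)$. We have
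$$V^*\le(q+1)n+2\sqrt{nV^*}+N^*,$$
so $V^*\le8qn+2N^*$. Doob's inequality gives $E(N^*)^2\le64nEV^*+16n^2$. Since $V^*$ is bounded, these two inequalities imply
$$E(V^*)^2\le Cq^2n^2. \tag{13}$$

*Smoothing.* Fix a smooth nondecreasing $f$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. For $0<\lambda\le1$ put $\sigma=\lambda n\sqrt q$ and $F(y)=f((y-nx)/\sigma)$. With $Z\sim\mathcal N(0,\mathbf I_q)$ and $\mathbf e_1$ the first coordinate vector, define
$$U_k(y)=EF\big(|\sqrt y\,\mathbf e_1+\sqrt kZ|^2\big),\qquad y\ge0.$$
For $k\ge1$ we have $U_k(y)=EF(k\chi^2(q+2J))$, where $J$ is Poisson with mean $y/(2k)$. Since $\chi^2(2)$ is exponential,
$$EF(w+k\chi^2(2))-F(w)=2k\,EF'(w+k\chi^2(2)).$$
Differentiating the Poisson weights therefore gives $U_k^{(j)}(y)=EF^{(j)}(k\chi^2(q+2j+2J))$. Thus, for all $k\ge0$,
$$U_k'\ge0,\qquad|U_k^{(j)}|\le C\sigma^{-j}\quad(j=1,2,3). \tag{14}$$

*Lindeberg replacement.* By rotation invariance, $U_{k+1}(y)=EU_k(y+q+\xi')$, where $\xi'=2\sqrt yZ_1+|Z|^2-q$. This variable has mean zero, second moment $4y+2q$, and $E|\xi'|^3\le C(y^{3/2}+q^{3/2})$. Now
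$$EF(V_n)-EF(n\chi^2(q))=\sum_{i=1}^nE\{U_{n-i}(V_i)-U_{n-i+1}(V_{i-1})\}.$$
In the $i$th term put $y=V_{i-1}$ and expand $U_{n-i}$ about $y+q$. With $B=\epsilon\sqrt n\ge1$,
$$E_{i-1}\xi_i\le2\sqrt y\,d_i^++|v_i-1|,$$
$$|E_{i-1}\xi_i^2-4y-2q|\le4y|v_i-1|+C(B\sqrt y+B^2+q)(1+v_i),$$
$$E_{i-1}|\xi_i|^3+E|\xi'|^3\le C(By^{3/2}+B^4+q^{3/2})(1+v_i).$$
Bound $y$ by $V^*$, sum over $i$ and use (13). The three right sides contribute, in expectation, at most $C\epsilon(n\sqrt q)^j$ for $j=1,2,3$ respectively. By (14),
$$EF(V_n)-EF(n\chi^2(q))\le C\epsilon\lambda^{-3}.$$
When $\Pr(A)=1$, the same bound holds for the absolute value.

An interval of length $\lambda\sqrt q$ has $\chi^2(q)$-probability at most $C\sqrt\lambda$, uniformly in $q$. Indeed, the density is at most $C/\sqrt q$ for $q\ge2$, and the case $q=1$ is direct. Taking $\lambda=\epsilon^{2/7}$ proves the upper bound. The lower bound follows on replacing $x$ by $x+\lambda\sqrt q$ in $F$. □

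*Proof of Proposition 1.* Put $\tilde z_i=u_{i-1}^\top s_i$. Then $(V_k-|S_k|^2)/n=N_k+R_k$, where
$$N_k=\frac2n\sum_{i\le k}\big(\sqrt{V_{i-1}}-|S_{i-1}|\big)\tilde z_i,$$
$$R_k=\frac2n\sum_{i\le k}\sqrt{V_{i-1}}(z_i-\tilde z_i)+\frac1n\sum_{i\le k}(z_i^2-1)-\frac1n\sum_{i\le k}(|s_i|^2-q).$$
By (13) and $\Pr(A)\to1$, we have $V^*/n=O_P(1)$. On $A$, the compensators of the first two sums in $R_k$ are bounded by $2\epsilon\sqrt{V^*/n}$ and $\epsilon$. Their predictable variations tend to zero in probability, by (2) and by $z_i^4\le\epsilon^2nz_i^2$ respectively. Lenglart's inequality, and the strong law for the third sum, give $\max_{k\le n}|R_k|=o_P(1)$.

For $N$ we use a discrete form of the argument of Yamada and Watanabe (1971). Fix $a,x>0$ and stop at the first $k$ with $|N_k|>x$ or $|R_k|>a$. Up to that time $N_i-N_{i-1}=c_i\tilde z_i/\sqrt n$, where $c_i$ is predictable and
$$c_i^2\le4\big|V_{i-1}-|S_{i-1}|^2\big|/n\le4(|N_{i-1}|+a)\le4(x+a).$$
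Let $\varphi(y)=(|y|+a)\log(1+|y|/a)-|y|$. Its second derivative $1/(|y|+a)$ is bounded and Lipschitz. Since $\tilde z_i$ has conditional mean 0 and variance 1, Taylor's theorem gives, up to the stopping time,
$$E_{i-1}\{\varphi(N_i)-\varphi(N_{i-1})\}\le\frac2n+\frac{C_{a,x}}nE\{|s_1|^2\min(1,|s_1|/\sqrt n)\}=\frac{2+o(1)}n.$$
Consequently
$$\Pr\big(\max_k|N_k|>x\big)\le\Pr\big(\max_k|R_k|>a\big)+\{2+o(1)\}/\varphi(x).$$
Let $n\to\infty$ and then $a\to0$. Since $\varphi(x)\to\infty$, we get $N_n=o_P(1)$. □

## Appendix C Proofs in Section 3

Let $\mathscr F_i$ be generated by $(X_j,\zeta_j)$, $j\le i$. If the data come from $P$, then
$$d_i=Pg_i,\qquad v_i-1=Pg_i^2-\hat P_ig_i^2,\qquad|z_i|\le2\gamma\sqrt n.$$
Also, (1) gives $\sqrt{V_i}\ge\sqrt{V_{i-1}}+z_i$, so
$$\sqrt{T_n}\ge n^{-1/2}\sum_id_i+n^{-1/2}\sum_i(z_i-d_i). \tag{15}$$

*Proof of Theorem 2.* By (4) and (10), $\sqrt nd_i\le\kappa_i$ and $|v_i-1|\le2\kappa_i$. So $A^+$ holds with $\epsilon=2\gamma(1+K)$ whenever $H_n(P_0)\le K$, and (a) follows from Theorem 1. Under Assumption 1, Lemma 1 gives $\sqrt n|d_i|\le C\kappa_i$. Then $A$ holds on the same event with $\epsilon=C\gamma(1+K)$, which proves (b). □

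*Proof of Theorem 3.* By contiguity it suffices to work under $P_0$. We apply Proposition 1 with $s_i=s(X_i)$. By the preceding proof and Assumption 2, only (2) remains to be checked.

Put $e_i=u_{i-1}^\top s\,b_0$ and $\delta_i=\sqrt n|S_{i-1}|/(i-1)$ for $i>1$. Let $\iota$ be as in Lemma 3, so that $n/\iota=O_P(1)$. Projecting (5) on the complement of $\mathcal T$ gives
$$y_\iota^\perp=\delta_\iota e_\iota+o_P(1),\qquad n\rho_\iota^2(P_0)=O_P(1).$$
The central limit theorem gives $\delta_\iota+1/\delta_\iota=O_P(1)$. By Lemma 2 and (10), $\|g_\iota b_0-e_\iota\|\to0$ and $\hat P_\iota g_\iota^2\to1$ in probability. Finally,
$$\Gamma_i:=E_{i-1}(z_i-u_{i-1}^\top s_i)^2=\|g_ib_0-e_i\|^2+1-\hat P_ig_i^2\le5+4\kappa_i.$$
Thus $\Gamma_\iota=o_P(1)$, and Lemma 3 yields (2). □

*Proof of Theorem 4.* Condition (6) implies local asymptotic normality, so $P_n^n$ and $P_0^n$ are mutually contiguous (van der Vaart, 1998, Lemma 25.14). Hence $n^{-1}\sum_i\kappa_i=o_P(1)$ under $P_n^n$, the law under which we now work.

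Put $e=\eta^\perp/\delta$. Then $\|y_i^\perp-\delta e\|\le2\sqrt n\rho_i(P_n)+\|\eta_n-\eta\|$. The risk condition gives $n\rho^2_\iota(P_n)=O_P(1)$, and hence $n\rho^2_\iota(P_0)=O_P(1)$. Define
$$\lambda_i=2\min\{1,4n\rho_i^2(P_n)/\delta^2\},\qquad\Gamma_i=(1-\langle g_ib_0,e\rangle-\lambda_i)^+.$$
We always have $1-\langle g_ib_0,e\rangle\le2+\kappa_i$. Combining this with Lemma 2 gives $\Gamma_\iota=o_P(1)$, and Lemma 3 gives $n^{-1}\sum_i\Gamma_i=o_P(1)$.

By (9) and Lemma 1, uniformly in $i$,
$$\sqrt nd_i=\sqrt nP_0g_i+\langle g_ib_0,\eta_n\rangle+O(\gamma)=\delta\langle g_ib_0,e\rangle+O(\kappa_i)+o(1).$$
Therefore $n^{-1/2}\sum_id_i\ge\delta-L_n-o_P(1)$, where $L_n=\delta n^{-1}\sum_i\lambda_i$. By the risk condition,
$$EL_n\le2\delta\int_0^1\min\Big(1,\frac D{x\delta^2}\Big)\mathrm dx\le\ell(\delta).$$

By (10), $|v_i-1|\le C\kappa_i$. Also $d_i^2\le\gamma\sqrt n|d_i|\le C\gamma(1+\kappa_i)$. So the last term of (15) is a martingale with increments at most $4\gamma$ and with predictable variation tending to one. It converges in law to $\mathcal N(0,1)$. By (15) and Markov's inequality, for every $x>0$ the limiting power is at least
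$$\Phi(\delta-c_\alpha-x)-\ell(\delta)/x\ge\Phi(\delta-c_\alpha)-x-\ell(\delta)/x.$$
The choice $x=\sqrt{\ell(\delta)}$ proves the first assertion.

For the second, take
$$G(\alpha)=\sup_{\delta>0}\min\big\{\Phi(\delta-z_\alpha),\ c_\alpha-z_\alpha+2\sqrt{\ell(\delta)}\big\}.$$
Both $c_\alpha^2$ and $z_\alpha^2$ equal $2\log(1/\alpha)+O(\log\log(1/\alpha))$, so $c_\alpha-z_\alpha\to0$. The first entry of the minimum tends to zero uniformly for $\delta\le z_\alpha/2$, and the second does so for $\delta>z_\alpha/2$. □

*Proof of Theorem 5.* Write $a=h(M_i,\hat P_i)$ and $\rho_i=\rho_i(P_n)$. Suppose first that $a\ge2/\sqrt n$. Let $m$ and $\hat p$ be the densities of $M_i$ and $\hat P_i$, and let $\psi=(m-\hat p)/(m+\hat p)$, with $0/0=0$. Then
$$M_i\psi-\hat P_i\psi=M_i\psi^2+\hat P_i\psi^2\in[a^2,2a^2].$$
The function $f=\gamma(\psi-\hat P_i\psi)/(2a)$ satisfies
$$\|f\|_\infty\le\gamma\sqrt n/2,\qquad\hat P_if^2\le\gamma^2/2,\qquad M_if^2\le\gamma^2,\qquad M_if\ge\gamma a/2.$$
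For any $P$, with $h=h(P,\hat P_i)$, identity (9) gives
$$\sqrt nPf\le\gamma(\sqrt{2n}\,h+nh^2/2)\le\gamma(1+nh^2).$$
So $f\in\mathcal G_i$. If $a<2/\sqrt n$ we use $f=0$. In both cases $M_ig_i\ge\gamma a/2-2/\sqrt n$.

Now $a\ge h_n-\rho_i$, and (9) with $M_ig_i^2\le2$ gives
$$d_i\ge\gamma h_n/2-2/\sqrt n-4\rho_i-\gamma\sqrt n\rho_i^2,\qquad v_i\le5+2\gamma^2n\rho_i^2.$$
By the Cauchy–Schwarz inequality, the first term of (15) is at least $\gamma\sqrt nh_n/2-O_P(\sqrt{K_n})$, which tends to infinity in probability. The second has predictable variation $O_P(1)$ and is therefore $O_P(1)$. □

*Proof of Proposition 2.* Let $L_\theta$ be the likelihood ratio of $P_\theta^n$ to $P^n$. Put $h_\theta=h(P_\theta,P)$ and $\tau=\min(t,1-t)$. Hölder's inequality gives
$$EL_\theta^t\le(1-h_\theta^2/2)^{2\tau n}\le e^{-\tau nh_\theta^2}.$$
Let $0<\epsilon\le1$ and $B=B(P,\epsilon/\sqrt n)$. For $\theta\in B$,
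$$E(1-L_\theta^t)^+\le E(1-L_\theta)^+\le\sqrt nh_\theta\le\epsilon.$$
By Markov's inequality, $\int_BL_\theta^t\,\mathrm d\Pi\ge\Pi(B)/2$ with probability at least $1-2\epsilon$. Hence
$$Ew_{n+1}(h_\theta>r)\le2\epsilon+\frac2{\Pi(B)}\int_{h_\theta>r}e^{-\tau nh_\theta^2}\,\mathrm d\Pi. \tag{16}$$

(a) Take $\epsilon=1/n$ and $\tau nr^2=3D_0\log(2n)$. The right side of (16) is at most $3/n$. Since $h_\theta^2\le2$, we get $E\rho_{n+1}^2(P)\le r^2+6/n$.

(b) Doubling gives $\Pi(B)>0$ and $\Pi(B(P,(j+1)/\sqrt n))\le\{2(j+1)/\epsilon\}^{D_0}\Pi(B)$. For $r=x/\sqrt n$, the last term of (16) is therefore at most
$$2e^{-\tau x^2/2}\sum_{j\ge0}e^{-\tau j^2/2}\{2(j+1)/\epsilon\}^{D_0}.$$
Choosing $\epsilon^{D_0+1}=e^{-\tau x^2/2}$ yields
$$Ew_{n+1}(\sqrt nh_\theta>x)\le Ce^{-cx^2}, \tag{17}$$
with $C,c>0$ depending only on $t$ and $D_0$. Integration over $x$ proves (b).

(c) The hypotheses give $h_\theta\asymp\min(|\theta-\theta_0|,1)$, and $\Pi(B(P,r))\asymp r^p$ for $r\le1$. So $\Pi$ is doubling at $P$, and (b) gives the first part of (5).

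Put $u=\sqrt n(\theta-\theta_0)$. By (17), the contribution of $\{|u|>x\}$ to $\int(1+\sqrt nh_\theta)\,\mathrm dw_{n+1}$ tends to zero in mean as $n\to\infty$ and then $x\to\infty$. On $\{|u|\le x\}$, we have $2\sqrt n(\sqrt{P_\theta}-b_0)=u^\top\dot\ell\,b_0+o(1)$ in $L_2(\mu)$, uniformly in $u$.

For each $u$, local asymptotic normality gives
$$L_\theta^t-\exp\{t(u^\top I\Delta_n-u^\top Iu/2)\}=o_P(1).$$
The variables $L_\theta^t$ are uniformly integrable, since $EL_\theta\le1$. On each event $\{|\Delta_n|\le K\}$ the convergence therefore holds in mean, and by dominated convergence it holds after integration over $|u|\le x$. So the power posterior of $u$ and $\mathcal N(\Delta_n,(tI)^{-1})$, both conditioned on $\{|u|\le x\}$, are within $o_P(1)$ in total variation. Letting $x\to\infty$ proves the second part of (5). □

## Appendix D Proofs in Section 4

*Proof of Proposition 3.* On compact parameter sets, the squared Hellinger distance is at most the $L_1$ distance, which is at most $C|\theta-\theta'|$. Both priors give small Euclidean balls centered in such a set a mass bounded below by a fixed power of the radius. So the condition of Proposition 2(a) holds with a common $D_0$. Part (b) follows from (7), and part (c) follows from Theorem 5 with $K_n=\log^2n$.

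For (a) we verify Assumption 1. Let $\nu$ consist of $k-1$ weights, the means and the covariances, centered at their true values. Near $\nu=0$ the weights are bounded below. Each derivative of $b_\nu$ is therefore bounded by a polynomial in $x$ times $b_\nu$, and so by a fixed square-integrable function. This gives the smoothness.

Distinct normal densities are linearly independent over the polynomials. Indeed, on a generic line the differences of their exponents are nonconstant, so among the terms with a nonzero polynomial one dominates at infinity. The derivatives of one weighted component with respect to its weight, mean and covariance are its density times linearly independent polynomials. Hence $\dot b_0$ is injective.

Finally, let a sequence in $\mathcal M_k$ converge to $P_0$ in Hellinger distance. Along a subsequence, the weights converge and each component converges vaguely, either to zero or to a possibly degenerate normal law. Since $P_0$ is an absolutely continuous probability measure, only nondegenerate limits can carry positive weight. By linear independence, the $k$ limits must be the $k$ components of $P_0$, with their weights. So the parameters converge up to relabeling, which is the last requirement of Assumption 1. Part (a) now follows from Theorem 2(b) and (7). □

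*Proof of Proposition 4.* Vol'berg and Konyagin (1988) proved that every nonempty compact subset of a Euclidean space carries a probability measure that is doubling at all its points, with one constant. This property is preserved by bi-Lipschitz maps, and such a measure lifts to $\Theta$ through a Borel section. It therefore suffices to embed the model, with the Hellinger metric, in a Euclidean space by a bi-Lipschitz map.

In case (b) we use the moment comparison theorem of Doss et al. (2023). For mixtures of at most $k'$ identity-covariance normals with means in a fixed ball, it states that the Hellinger distance is bounded above and below by constant multiples of the largest Frobenius distance between the moment tensors of the mixing laws of orders at most $2k'-1$. These tensors give the embedding.

In case (a), let $F(\theta,\theta')$ be the analytic extension of $\sqrt{P_\theta}-\sqrt{P_{\theta'}}$. Near any point where $F$ is not identically zero, apply resolution of singularities to $\|F\|^2$ (Hironaka, 1964; Watanabe, 2009, Theorem 2.3). This gives a proper analytic map $\varpi$, which is an isomorphism over $\{F\ne0\}$. In local coordinates $u$, the function $\|F\circ\varpi\|^2$ is a monomial $u^{2\beta}$ times a nonvanishing function.

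Every scalar function $\langle F\circ\varpi,f\rangle$ is $O(|u^\beta|)$, and hence is divisible by $u^\beta$. Comparing Taylor coefficients gives $F\circ\varpi=u^\beta\Psi(u)$, with $\Psi$ analytic and nonvanishing. By properness, finitely many compact coordinate patches account for all of $\Theta\times\Theta$. The normalized differences $F/\|F\|=\pm\Psi/\|\Psi\|$ therefore lie in a compact subset of $L_2(\mu)$. Some finite-rank orthogonal projection retains at least half the norm of each of them, and it is the required embedding.

The last assertion follows from Proposition 2(b). □
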